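\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\X}{\boldsymbol X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\tod}{\xrightarrow{\text{d}}}

\begin{document}
\title{Marginal Analysis of Count Time Series under General Missingness at Random}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

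\begin{abstract}
\noindent
Diagnostics for count time series are commonly built from factorial moments. Nik (2024) proved a central limit theorem for these moments when the counts and the missingness indicators are independent and exponentially mixing, and left other types of missingness open. Here, the problem is treated for data missing at random. First, Nik's theorem is extended to all ergodic count processes and to stratified missingness, with a necessary and sufficient condition for asymptotic normality. Second, a central limit theorem is proved under every stationary ergodic missing-at-random mechanism that satisfies a positivity condition. The mechanism is unknown, need not be mixing, and may depend on past and future observations. The counts may follow a bounded Markov chain with positive transitions, or a Poisson INAR or INMA model, of any given order. Third, it is shown that without a model for either the counts or the mechanism, no estimator converges at a polynomial rate. Dispersion and skewness tests follow as corollaries.
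\end{abstract}

\section{Introduction}

A count time series $(X_t)$ takes its values in $\mathbb N_0$ or in a finite range $\{0,\dots,n\}$. Its standard models use binomial thinning, $\beta\circ X\mid X\sim\mathrm{Bin}(X,\beta)$. With i.i.d.\ innovations $\epsilon_t\sim\mathrm{Poi}(\lambda)$, the integer-valued autoregressive and moving-average models INAR($p$) and INMA($p$) are
\begin{equation}\label{models}
X_t=\sum_{j=1}^p\beta_j\circ X_{t-j}+\epsilon_t
\qquad\text{and}\qquad
X_t=\sum_{j=1}^p\beta_j\circ\epsilon_{t-j}+\epsilon_t .
\end{equation}
Here $\lambda>0$ and $\beta_j\in(0,1)$, with $\sum_j\beta_j<1$ in the first case. In the INAR model, the $p$ thinnings of one count are either independent (Du and Li, 1991) or jointly multinomial (Alzaid and Al-Osh, 1990). In the INMA model we take them independent (McKenzie, 1988). For bounded counts, the BAR(1) model of McKenzie (1985) is $X_t=\alpha\circ X_{t-1}+\beta\circ(n-X_{t-1})$ with $\alpha,\beta\in(0,1)$.

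Missing values are usually handled by amplitude modulation (Parzen, 1963; Dunsmuir and Robinson, 1981), where the indicators $O_t$ of being observed are independent of the series. In this setting, Nik (2024, Theorem 3.1) obtained a central limit theorem (CLT) for sample factorial moments and derived dispersion and skewness tests from it. Other CLTs for weakly dependent processes under independent sampling are due to Guillotin-Plantard and Prieur (2007) and Brandes et al.\ (2020). Nik names three tasks for further research: other types of missingness, higher-order INAR and INMA models, and parameter estimation.

The natural relaxation of independence is missingness at random (MAR) in the sense of Rubin (1976). It makes the mechanism drop out of the likelihood, see also Farewell et al.\ (2018), but this does not give the sampling distribution of any estimator. The asymptotic theory known to us either concerns independent records (Nielsen, 1997; Kenward and Molenberghs, 1998; Ch\'erief-Abdellatif and N\"af, 2026; Zou et al., 2026), or lets sampling depend only on the past, so that the score is a martingale (A\"it-Sahalia and Mykland, 2003). A single series under general MAR has neither structure. Indeed, some MAR mechanisms are not sequential in any order (Gill et al., 1997). We know of no earlier CLT in this generality.

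This article has three results. Theorem~\ref{free} is model-free and contains Nik's theorem. It removes the mixing assumption on the counts, weakens the remaining moment and mixing assumptions, and lets missingness depend on the counts through recorded strata. Theorem~\ref{main}, the main result, needs no model and no mixing assumption for the mechanism. It uses a model for the counts instead and addresses all three of Nik's tasks. Theorem~\ref{imposs} shows that one cannot do without both kinds of model.

Section~\ref{sec:models} describes the count models, and Section~\ref{sec:missing} states the three theorems. Section~\ref{sec:indices} turns to dispersion and skewness indices, and Section~\ref{sec:concl} concludes. The proofs are collected in the Appendix.

\section{On regenerative count models}\label{sec:models}

Write $x_{(k)}=x(x-1)\cdots(x-k+1)$. Fix $m\ge1$, with $m\le n$ for bounded counts, and put
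\[
\X_t=\big((X_t)_{(1)},\dots,(X_t)_{(m)}\big)^\top,\qquad \bmu=\E[\X_t].
\]
Several of the models in \eqref{models} are not Markov chains. However, all of them start afresh after $p$ zeros, and this is the property we use.

\begin{definition}
Fix $p\ge1$. A time $t$ is a \emph{renewal} if $X_{t-p+1}=\dots=X_t=0$. If $s<t$ are consecutive renewals, the string $(X_{s+1},\dots,X_t)$ is a \emph{cycle} starting at $s$. The set $\cC$ of possible cycles consists of $(0)$ and of all strings over the range that begin with a positive count and end with their first run of $p$ zeros. For a string $x$, let $|x|$ be its length and $\|x\|=|x|+\sum_ix_i$.
\end{definition}

Let $(q_\theta)_{\theta\in\Theta}$ be probability mass functions on $\cC$, where $\Theta\subset\mathbb R^d$ is compact. We say that assumption (M) holds if $(X_t)$ is the stationary concatenation of i.i.d.\ cycles with law $q_{\theta_0}$, where $\theta_0$ is interior to $\Theta$, and if for some $K\ge1$:
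\begin{itemize}
\item[(M1)] $q_\theta(c)$ is positive and twice continuously differentiable in $\theta$, and $|\partial_\theta^j\log q_\theta(c)|\le K\|c\|^K$ for $j=0,1,2$ and all $c,\theta$;
\item[(M2)] $\sum_cq_\theta(c)e^{\|c\|/K}\le K$ for all $\theta$;
\item[(M3)] $q_\theta\ne q_{\theta_0}$ for $\theta\ne\theta_0$, and the $d$ components of $\partial_\theta\log q_{\theta_0}$ are linearly independent functions on $\cC$.
\end{itemize}
These conditions concern the complete data only.

\begin{proposition}\label{examples}
Assumption (M) holds for the following families, whenever $\Theta$ is a compact set of admissible parameters with $\theta_0$ in its interior.
\begin{itemize}
\item[(i)] Markov chains of order $p$ on $\{0,\dots,n\}$ with positive transition probabilities, parametrized by an injective $C^2$ map with injective derivative. This includes the BAR(1) model and the unrestricted family whose parameters are the free transition probabilities themselves.
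\item[(ii)] Both INAR($p$) models and the INMA($p$) model in \eqref{models}, with $\theta=(\lambda,\beta_1,\dots,\beta_p)$.
\end{itemize}
\end{proposition}
\begin{proof} See Appendix~\ref{A:models}. \end{proof}

\section{Count time series with data missing at random}\label{sec:missing}

Let $O_t=1$ if $X_t$ is observed and $O_t=0$ otherwise. The data are $(O_t,O_tX_t)$ for $1\le t\le T$. We write $X$ and $O$ for the whole two-sided sequences.

Nik (2024) assumes that $X$ and $O$ are stationary, independent of each other and $\alpha$-mixing at an exponential rate, and that $\E[X_0^{2m+\delta}]<\infty$ for some $\delta>0$. With $\tau=\E[O_0]>0$, the conclusion is that $\hat\bmu=\sum_tO_t\X_t/\sum_tO_t$ has bias $o(T^{-1})$ and that
\begin{equation}\label{nik}
\sqrt T(\hat\bmu-\bmu)\tod\cN\Big(0,\ \tau^{-2}\sum_{h\in\mathbb Z}\E[O_0O_h]\Cov[\X_0,\X_h]\Big).
\end{equation}

\subsection{No model for the counts}

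Let $Z_t$ be a stratum label that takes finitely many values and is known for each $t$ in the sample. Our assumption (A) is that $(X_t,O_t,Z_t)$ is stationary and ergodic, that $\E[X_0^{2m}]<\infty$, and that:
\begin{itemize}
\item[(A1)] $\Pro(O_0=1\mid X,Z_0)=\tau_{Z_0}$ for unknown constants $\tau_z>0$;
\item[(A2)] conditionally on $X$, the $\alpha$-mixing coefficients of $(O_t,Z_t)$ are almost surely bounded by constants $\alpha_k$ with $\sum_k\alpha_k<\infty$.
\end{itemize}
With $T_z=\#\{1\le t\le T:Z_t=z\}$ and $0/0=0$, define
\[
\hat\bmu=\sum_z\frac{T_z}T\,\frac{\sum_{t:Z_t=z}O_t\X_t}{\sum_{t:Z_t=z}O_t},
\qquad
\zeta_t=\Big(\frac{O_t}{\tau_{Z_t}}-1\Big)\big(\X_t-\E[\X_t\mid Z_t]\big).
\]
For a single stratum, $\hat\bmu$ is Nik's estimator. In general it weights by estimated inverse probabilities, and $\zeta_t$ is familiar from independent data (Robins et al., 1994). Let $\overline\X=T^{-1}\sum_{t=1}^T\X_t$ be the complete-data estimator.

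\begin{theorem}\label{free}
Under (A), the series $\Omega=\sum_{h\in\mathbb Z}\E[\zeta_0\zeta_h^\top]$ converges, and for all $v\in\mathbb R^m$,
\begin{equation}\label{conv}
\E\, e^{iv^\top\sqrt T(\hat\bmu-\bmu)}=e^{-v^\top\Omega v/2}\;\E\, e^{iv^\top\sqrt T(\overline\X-\bmu)}+o(1).
\end{equation}
Hence $\sqrt T(\hat\bmu-\bmu)$ has a centered normal limit if and only if $\sqrt T(\overline\X-\bmu)$ has one, and the first covariance matrix exceeds the second by $\Omega$. If there is one stratum and $O$ is independent of $X$, the bias of $\hat\bmu$ is $o(T^{-1})$.
\end{theorem}
\begin{proof} See Appendix~\ref{A:free}. \end{proof}

Nik's assumptions imply (A) with one stratum and
\[
\Omega=\tau^{-2}\sum_h\Cov[O_0,O_h]\Cov[\X_0,\X_h].
\]
The CLT of Ibragimov (1962) for $\overline\X$ then gives back \eqref{nik}.

Theorem~\ref{free} also applies if $Z_t$ is a known function of the preceding $k$ records and $\Pro(O_t=1\mid X,(O_s)_{s<t})=\tau_{Z_t}>0$. Given $X$, the indicators then form a Markov chain of order $k$ that produces $k$ consecutive ones with probability at least $\min_z\tau_z^k$ from any state, which gives (A2).

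\subsection{No model for the mechanism}

Our assumption (B) is that $(X_t,O_t)$ is stationary and ergodic, and that:
\begin{itemize}
\item[(B1)] for every finite $I\subset\mathbb Z$ and every event $F\in\sigma(O)$ on which $O_t=0$ for all $t\in I$, the probability $\Pro(F\mid X)$ has a version that does not depend on $(X_t)_{t\in I}$;
\item[(B2)] $\Pro\big(O_0=1\mid X,(O_t)_{t\ne0}\big)\ge\varepsilon$ for some $\varepsilon>0$.
\end{itemize}
Condition (B1) is MAR, written for an infinite sequence. It holds whenever $O$ is computed from $X$ and independent randomness by a rule whose output does not change if missing values are altered. Condition (B2) is a positivity condition.

\begin{remark}
For any mixing count process, the following mechanisms satisfy (B).

(a) Observe $X_t$ with probability $\pi(\eta_t,O_{t-1},O_{t-1}X_{t-1})\in[\delta,1-\delta]$, where $\pi$ is unknown and $\delta>0$. Here $(\eta_t)$ is any unobserved stationary ergodic process independent of $X$. It may be seasonal or have long memory.

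(b) Split the time axis into triples, with a uniformly random phase. Independently for each triple, with probability $\delta>0$, decide what is observed by three fair coins. Otherwise, delete a value exactly if its cyclic successor in the triple is positive and its cyclic predecessor is zero. The three deletion events are disjoint, so (B1) holds. Under this rule, which is of the kind studied by Gill et al.\ (1997), missingness depends on later counts.
\end{remark}

Under (B), Nik's estimator converges to $\E[\X_0\mid O_0=1]$, which in general differs from $\bmu$. We therefore replace the missing terms by conditional means.

Call a renewal a \emph{cut} if its $p$ zeros are all observed. A \emph{block} $b$ is the recorded string between two consecutive cuts, with $*$ in place of missing values. In $\|b\|$, a $*$ counts as zero. Write $x\sim b$ if $x$ is obtained by filling in the missing values of $b$. Such an $x$ is a concatenation of cycles in a unique way, and $q_\theta(x)$ denotes the product of their probabilities. Put
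\[
L_\theta(b)=\sum_{x\sim b}q_\theta(x),\qquad S(x)=\sum_i\big((x_i)_{(1)},\dots,(x_i)_{(m)}\big)^\top .
\]
Let $\E_\theta[\,\cdot\mid b]$ and $\Cov_\theta[\,\cdot\mid b]$ refer to the weights $q_\theta(x)/L_\theta(b)$ on $\{x\sim b\}$. If $b_1,b_2,\dots$ are the blocks between the cuts in $[p,T]$, define
\begin{equation}\label{estim}
\hat\theta\in\arg\max_{\theta\in\Theta}\sum_j\log L_\theta(b_j),
\qquad
\tilde\bmu=\frac{\sum_j\E_{\hat\theta}[S\mid b_j]}{\sum_j|b_j|}.
\end{equation}
Neither estimator involves the mechanism. For first-order chains, the likelihood is the product of multi-step transition probabilities used by Andersson and Karlis (2010).

Let $\bmu(\theta)$ be the vector of factorial moments under $\theta$, and set
\[
U_\theta(x)=\begin{pmatrix}S(x)-|x|\,\bmu(\theta)\\ \partial_\theta\log q_\theta(x)\end{pmatrix},\qquad
\Gamma(\theta)=\frac{\sum_cq_\theta(c)U_\theta(c)U_\theta(c)^\top}{\sum_cq_\theta(c)|c|},
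\]
\[
W_T(\theta)=\frac1T\sum_j\Cov_\theta[U_\theta\mid b_j].
\]
Subscripts $1$ and $2$ refer to the first $m$ and the last $d$ coordinates, and $\Gamma=\Gamma(\theta_0)$.

\begin{theorem}\label{main}
Assume (M) and (B). Then $W_T(\theta_0)$ converges in probability to a constant matrix $W$. With $V=\Gamma-W$, the following holds.
\begin{itemize}
\item[(i)] $V_{22}$ is positive definite, and $\sqrt T(\hat\theta-\theta_0)\tod\cN(0,V_{22}^{-1})$.
\item[(ii)] With $A=(I_m,\ W_{12}V_{22}^{-1})$, the matrix $\Sigma=AVA^\top$ is positive definite, and
\[
\sqrt T(\tilde\bmu-\bmu)\tod\cN(0,\Sigma).
\]
\item[(iii)] Replacing $\Gamma$ and $W$ by $\Gamma(\hat\theta)$ and $W_T(\hat\theta)$ gives a consistent estimator $\hat\Sigma$.
\end{itemize}
\end{theorem}
\begin{proof} See Appendices~\ref{A:aux} and~\ref{A:main}. \end{proof}

The covariance formulas have the form known for independent records (Louis, 1982; Wang and Robins, 1998). The difficulty here is that the blocks are dependent and need not be mixing, and that their scores need not be martingale differences.

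Two arguments replace these properties. First, a complete-data sum is the corresponding observed-data sum plus a remainder that is asymptotically normal given the record. Dividing characteristic functions then yields the CLT. Second, if identifiability or positive information failed, some sum over blocks would remain tight as $T\to\infty$. We show that this is incompatible with the freedom, given by (B2), to fill in a missing value. Thus identifiability and positive information for the incomplete data are proved, not assumed.

\subsection{No model for either}

If independence is merely replaced by MAR in Nik's assumptions, no estimator satisfies an analogue of \eqref{nik}.

\begin{theorem}\label{imposs}
Let $\delta>0$, and let $\check\mu_T$ be any sequence of estimators of $\mu=\E[X_0]$ based on $(O_t,O_tX_t)_{1\le t\le T}$. There is a process $(X_t,O_t)$ with counts in $\{0,\dots,5\}$ that satisfies (B), is jointly $\alpha$-mixing at an exponential rate, and has
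\[
\limsup_{T\to\infty}\Pro\big(|\check\mu_T-\mu|>T^{-\delta}\big)\ge\tfrac12 .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{A:imposs}. \end{proof}

\section{Dispersion and skewness indices}\label{sec:indices}

With $\bmu=(\mu,\mu_{(2)},\dots,\mu_{(m)})^\top$, the indices studied by Nik (2024) are
\[
I^{\rm Poi}=\frac{\mu_{(2)}}\mu-\mu+1,\qquad
I^{\rm Bin}=\frac{\mu_{(2)}+\mu-\mu^2}{\mu(1-\mu/n)},\qquad
I_{\rm Skew}=\frac{\mu_{(3)}}{\mu_{(2)}\mu}.
\]
Each is a smooth function $g(\bmu)$ with nonzero Jacobian $D=g'(\bmu)$.

\begin{corollary}\label{index}
Assume (M) and (B), and let $\hat D=g'(\tilde\bmu)$. Then
\[
\frac{\sqrt T\,\big(g(\tilde\bmu)-g(\bmu)\big)}{(\hat D\hat\Sigma\hat D^\top)^{1/2}}\tod\cN(0,1).
\]
If $g(\bmu(\theta))$ does not depend on $\theta$, the asymptotic variance of the numerator is
\begin{equation}\label{var}
\sigma^2=\sigma_0^2-D\big(W_{11}+W_{12}V_{22}^{-1}W_{21}\big)D^\top\in(0,\sigma_0^2],
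\end{equation}
where $\sigma_0^2=D\Gamma_{11}D^\top$ is the asymptotic variance for complete data.
\end{corollary}
\begin{proof} See Appendix~\ref{A:main}. \end{proof}

The INAR(1), multinomial INAR($p$) and INMA($p$) models have Poisson marginals, so $I^{\rm Poi}=I_{\rm Skew}=1$ for all $\theta$. For the BAR(1) model, $I^{\rm Bin}=1$ and $I_{\rm Skew}=1-2/n$. Corollary~\ref{index} thus gives tests of these null models whose asymptotic level is exact under every mechanism in (B).

By \eqref{var}, the complete-data critical values, evaluated at $\hat\theta$, also remain valid for $g(\tilde\bmu)$, although they may be conservative. For the first-order models with autocorrelation $\rho$, put $\kappa_s=(1+\rho^s)/(1-\rho^s)$. Nik's formulas with $\tau=1$ give $\sigma_0^2=2\kappa_2$ for $I^{\rm Poi}$, $\sigma_0^2=2(1-1/n)\kappa_2$ for $I^{\rm Bin}$, and $\sigma_0^2=(8\mu\kappa_2+6\kappa_3)/\mu^3$ for $I_{\rm Skew}$ in the Poisson case. The variance decreases because imputation under the null model pulls the index towards its null value. This should not be read as a gain in power.

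\section{Conclusions}\label{sec:concl}

Factorial moments of a count time series can be estimated with a normal limit at rate $\sqrt T$ when data are missing at random. It suffices to have either a stratified mechanism together with a complete-data CLT, or a regenerative model for the counts together with positivity. Exponential mixing alone does not suffice for any polynomial rate.

Some questions remain open. We have not derived a bias expansion for $\tilde\bmu$, nor studied the power or finite-sample behavior of the tests. For unbounded counts, Theorem~\ref{main} is parametric, and INAR models with an unspecified innovation distribution would be a natural next case.

\appendix
\section{Proofs and auxiliary results}

Throughout, $K$ is a constant that may change from line to line. It does not depend on $T$, on $\theta$, or on the string under consideration.

\subsection{Proof of Proposition~\ref{examples}}\label{A:models}

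(i) The function $\log q_\theta(c)$ is a sum of $|c|$ log-transition probabilities, which gives (M1). From any state, $p$ zeros follow with probability bounded away from zero. As $\|c\|\le(n+1)|c|$, this gives (M2).

The law $q_\theta$ determines the transition probabilities, and hence $\theta$. Moreover, $v^\top\partial_\theta\log q_{\theta_0}(c)$ is a martingale with bounded increments, stopped at the integrable time $|c|$. Its second moment is the expected sum of the squared increments. Every transition occurs in some cycle, so this is positive for $v\ne0$. Thus (M3) holds.

(ii) Read $X_t$ as a number of individuals, of whom $\epsilon_t$ are immigrants. An individual counted at time $t$ has a child counted at time $t+j$ with probability $\beta_j$. These $p$ events are independent in the Du--Li model and mutually exclusive in the Alzaid--Al-Osh model. In the INMA model they are independent, and only immigrants reproduce. After a renewal, all individuals descend from later immigrants. Hence the cycles are i.i.d.

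Summing over genealogies writes $q_\theta(c)$ as a finite sum of positive terms. Each term is a constant times $e^{-\lambda|c|}$ times at most $K\|c\|$ factors of the form $\lambda$, $\beta_j$, $1-\beta_j$ or, in the multinomial model, $1-\sum_j\beta_j$. The first two derivatives of $\log q_\theta(c)$ are therefore $O(\|c\|^2)$. Let $\pi_0$ be the probability that an immigrant is childless. The genealogy consisting of childless immigrants gives
\[
q_\theta(c)\ge\prod_ie^{-\lambda}(\lambda\pi_0)^{c_i}/c_i!\ge e^{-K\|c\|^2},
\]
and (M1) follows.

For (M2), note that an individual has at most $p$ children. In the INAR models their mean number is at most $1-\eta$ on $\Theta$, for some $\eta>0$. A family can have more than $k$ members only if its first $k$ members have at least $k$ children. By Hoeffding's inequality, this has probability at most $e^{-2\eta^2k/p^2}$. INMA families have at most $p+1$ members.

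Start from a renewal at time $0$. The total size of the families founded at time $t\ge1$ can thus be bounded by i.i.d.\ integer variables $G_t$ whose law does not depend on $\theta$, has an exponential moment, and has an atom at $0$. Put $Y_0=0$ and $Y_t=\max(Y_{t-1}-1,pG_t)$. A family founded at time $s$ has no member after time $s+p(G_s-1)$, so $Y_t=0$ forces a renewal at $t$. The chain $(Y_t)$ can reach $0$ from every state, and for small $a>0$,
\[
\E[e^{aY_t}\mid Y_{t-1}]\le e^{-a}e^{aY_{t-1}}+\E[e^{apG_1}].
\]
By this geometric drift, its return time to $0$ has an exponential moment (Meyn and Tweedie, 1993, Chapter 15). The first cycle satisfies
\[
\Pro(\|c\|>Kk)\le\Pro(|c|>k)+\Pro\Big(\sum_{t\le k}(1+G_t)>Kk\Big).
\]
For large $K$, both terms decay exponentially in $k$, uniformly in $\theta$. This gives (M2).

Finally, write $0^j$ for a run of $j$ zeros. For $1\le j\le p$,
\begin{gather*}
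q_\theta(0)=e^{-\lambda},\qquad q_\theta(1,0^p)=e^{-(p+1)\lambda}\lambda\pi_0,\\
q_\theta(1,0^{j-1},1,0^p)=e^{-(j+p+1)\lambda}\lambda\pi_0(\lambda\pi_0+g_j).
\end{gather*}
Here $g_j$ equals $\pi_0\beta_j/(1-\beta_j)$, $\beta_j$ and $\beta_j/(1-\beta_j)$ in the Du--Li, Alzaid--Al-Osh and INMA models, respectively. So $\theta$ is a smooth function of these $p+2$ probabilities, and (M3) follows by the chain rule. \qed

\subsection{Proof of Theorem~\ref{free}}\label{A:free}

We condition on $X$, as in the randomized CLTs of Davydov and Tempelman (2022). The conditional step is a CLT for weighted mixing sums in the spirit of Peligrad and Utev (1997), which we prove by Bernstein's blocking method.

We may take $(\alpha_k)$ nonincreasing with $\alpha_0=1$, so that $k\alpha_k\to0$. Put $\xi_t=v^\top\zeta_t$. Then $|\xi_t|\le a_t:=K(1+X_t^m)$, and $\E[\xi_t\mid X]=0$ by (A1). The covariance inequality for bounded variables (Ibragimov, 1962) gives
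\begin{equation}\label{cov}
|\E[\xi_s\xi_t\mid X]|\le4\alpha_{|t-s|}a_sa_t,
\qquad
\Var\Big[\sum_{t\in I}\xi_t\Bigm|X\Big]\le K\sum_{t\in I}a_t^2
\end{equation}
for every finite set $I$ determined by $X$. The first bound also holds for any two coordinates of $\zeta_s$ and $\zeta_t$, so $\Omega$ converges absolutely.

Let $\hat\tau_z=T_z^{-1}\sum_{t:Z_t=z}O_t$ and $\bmu_z=\E[\X_0\mid Z_0=z]$. The argument for \eqref{cov}, applied to $1\{Z_t=z\}(O_t-\tau_z)$, gives $\hat\tau_z-\tau_z=O_P(T^{-1/2})$. When all $\hat\tau_z$ are positive,
\[
T(\hat\bmu-\overline\X)=\sum_z\frac1{\hat\tau_z}\Big[\sum_{t:Z_t=z}(O_t-\tau_z)(\X_t-\bmu_z)-(\hat\tau_z-\tau_z)\sum_{t:Z_t=z}(\X_t-\bmu_z)\Big].
\]
The first inner sum is $O_P(\sqrt T)$, again as in \eqref{cov}. The second is $o_P(T)$ by the ergodic theorem. Hence
\begin{equation}\label{lin}
\sqrt T\,v^\top(\hat\bmu-\overline\X)=T^{-1/2}\sum_{t=1}^T\xi_t+o_P(1).
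\end{equation}

Fix $R$ and put $\xi_t'=\xi_t1\{a_t\le R\}$, which is still centered given $X$. Applying the ergodic theorem at each lag, with \eqref{cov} for domination, we obtain almost surely
\[
T^{-1}\Var\Big[\sum_{t=1}^T\xi'_t\Bigm|X\Big]\to\omega_R:=\sum_h\E[\xi_0'\xi_h'].
\]
Split $\{1,\dots,T\}$ into alternating intervals of lengths $k_1=\lfloor\eta_T\sqrt T\rfloor$ and $k_2=\lfloor\eta_T^2\sqrt T\rfloor$. Let $\eta_T\to0$ so slowly that $k_2\to\infty$ and $\eta_T^{-3}k_2\alpha_{k_2}\to0$.

Given $X$, the short intervals and the incomplete last interval contribute variance $o(T)$, by \eqref{cov}. The covariances between different long intervals add up to at most $KR^2T\sum_{h>k_2}\alpha_h=o(T)$. The joint characteristic function of the sums over the long intervals differs from the product of its marginals by at most $16(T/k_1)\alpha_{k_2}\to0$. Each of these sums is bounded by $R\eta_T\sqrt T$, so Lindeberg's condition holds. Thus $T^{-1/2}\sum_t\xi'_t\tod\cN(0,\omega_R)$ conditionally on $X$, almost surely.

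By \eqref{cov}, $\omega_R\to v^\top\Omega v$ as $R\to\infty$, and
\[
T^{-1}\E\Big[\Big(\sum_t(\xi_t-\xi_t')\Big)^2\Big]\le K\,\E[a_0^21\{a_0>R\}]\to0
\]
uniformly in $T$. Therefore $\E[\exp(iT^{-1/2}\sum_t\xi_t)\mid X]\to e^{-v^\top\Omega v/2}$ in $L^1$. As $\overline\X$ is a function of $X$, this and \eqref{lin} prove \eqref{conv}. The equivalence follows from L\'evy's continuity theorem.

For one stratum and independent $O$, conditioning on $O$ shows that the bias is $-e_T\bmu$, where $e_T=\Pro(O_1=\dots=O_T=0)\to0$. Mixing gives $e_{3k}\le e_k^2+\alpha_k$, so
\[
3k\,e_{3k}\le3e_k\cdot ke_k+3k\alpha_k .
\]
Hence $3^je_{3^j}\to0$. Since $e_T$ is nonincreasing, $e_T=o(T^{-1})$. \qed

\subsection{Auxiliary results on blocks}\label{A:aux}

Assume (M) and (B), and let $\cG=\sigma(O_t,O_tX_t:t\in\mathbb Z)$. If $a\le t<a'$ are the cuts surrounding $t$, put $N_t=\|(X_{a+1},\dots,X_{a'})\|$. Call a function of strings \emph{tame} if it is bounded in absolute value by $K\|\cdot\|^K$.

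\begin{lemma}\label{size}
(i) $N_0$ has finite moments of all orders. (ii) For each $r\ge1$, the functions $\log L_\theta(b)$ and $\E_\theta[\|x\|^r\mid b]$ are tame, uniformly in $\theta$.
\end{lemma}
\begin{proof}
(i) Split $(0,k^2]$ into $k$ intervals of length $k$. By (M2) and stationarity, each contains a run of $p$ zeros, except with probability at most $Ke^{-k/K}$. By (B2), given $X$, the probability that none of $k$ disjoint runs is fully observed is at most $(1-\varepsilon^p)^k$. So the cuts $a\le0<a'$ satisfy $\Pro(a'>k^2)\le Ke^{-k/K}$, and the same holds for $-a$. By (M2), $X_0$ has an exponential tail as well. The claim follows from
\[
\Pro\big(N_0>2k^2(1+k)\big)\le\Pro(a'>k^2)+\Pro(-a>k^2)+2k^2\Pro(X_0>k).
\]

(ii) Filling $b$ with zeros and using (M1) gives $1\ge L_\theta(b)\ge\exp(-K\|b\|^K)$. Different strings $x\sim b$ describe disjoint events for a sequence of i.i.d.\ cycles, and each consists of at most $|b|$ cycles. So (M2) gives
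\begin{equation}\label{expmom}
\sum_{x\sim b}q_\theta(x)e^{\|x\|/K}\le K^{|b|}.
\end{equation}
By Markov's inequality, $\Pro_\theta(\|x\|>K\|b\|^K+Ky\mid b)\le e^{-y}$ for $y>0$, and the moment bounds follow.
\end{proof}

By (M1), (M2) and \eqref{expmom}, the series over $c\in\cC$ and over $x\sim b$ used below converge uniformly in $\theta$, as do their termwise derivatives. In particular, with derivatives taken in $\theta$,
\begin{equation}\label{louis}
\begin{split}
\partial\log L_\theta(b)&=\E_\theta[\partial\log q_\theta\mid b],\\
\partial^2\log L_\theta(b)&=\E_\theta[\partial^2\log q_\theta\mid b]+\Cov_\theta[\partial\log q_\theta\mid b],\\
\partial\,\E_\theta[S\mid b]&=\Cov_\theta[S,\partial\log q_\theta\mid b].
\end{split}
\end{equation}
These functions, as well as $\log L_\theta(b)$ and $\Cov_\theta[U_\theta\mid b]$, are continuous in $\theta$ and uniformly tame.

\begin{lemma}\label{bridge}
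Given $\cG$, the true strings underlying the blocks are independent. The string underlying a block $b$ has law $q_{\theta_0}(x)/L_{\theta_0}(b)$ on $\{x\sim b\}$.
\end{lemma}
\begin{proof}
Let $I$ and $F$ be as in (B1). Let $f$ and $f'$ be bounded functions of $X_I$ and $X_{I^c}$, respectively. Since $\Pro(F\mid X)$ is a function of $X_{I^c}$,
\[
\E[1_Fff']=\E\big[\Pro(F\mid X)\,\E[f\mid X_{I^c}]\,f'\big]=\E\big[1_F\,\E[f\mid X_{I^c}]\,f'\big].
\]
Thus, on the event that all of $X_I$ is missing, its law given $(O,X_{I^c})$ is its law given $X_{I^c}$.

Fix a time $a$ and a possible block $b$. Let $I$ be the positions of the symbols $*$ when $b$ is placed after time $a$. The event that $a$ is a cut followed by the block $b$ belongs to $\sigma(O,X_{I^c})$. On this event, $a$ and $a+|b|$ are renewals whatever the value of $X_I$. Since the cycles are i.i.d., the string between them has conditional law proportional to $q_{\theta_0}(x)$ on $\{x\sim b\}$. This is its law given $\cG$ and the true strings of all other blocks. It depends on $b$ only, which proves both claims.
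\end{proof}

We now compare sums over cycles with sums over blocks. Extend a tame function $\phi$ on $\cC$ to concatenations by summing over their cycles, and put
\[
\bar\phi(b)=\E_{\theta_0}[\phi\mid b],\qquad w_\phi(b)=\Var_{\theta_0}[\phi\mid b],\qquad
Q\phi=\frac{\sum_cq_{\theta_0}(c)\phi(c)}{\sum_cq_{\theta_0}(c)|c|}.
\]
Let $H_T\phi$ be the sum of $\phi$ over the cycles starting in $[0,T)$. The number of these cycles is at most $T$ and has mean $T/\sum_cq_{\theta_0}(c)|c|$. It is a stopping time for the filtration generated by the first renewal in $[0,\infty)$ and the successive cycles after it. Wald's identities and Anscombe's theorem give $\E[H_T\phi]=TQ\phi$ and, if $Q\phi=0$,
\begin{equation}\label{wald}
\E[(H_T\phi)^2]=T\,Q(\phi^2),\qquad T^{-1/2}H_T\phi\tod\cN\big(0,Q(\phi^2)\big).
\end{equation}

For a tame function $\psi$ of blocks, let $B_T\psi$ be its sum over the blocks whose initial cut lies in $[0,T)$, and let $\langle\psi\rangle=\E[B_1\psi]$. Then $\E[B_T\psi]=T\langle\psi\rangle$, and $T^{-1}B_T\psi\to\langle\psi\rangle$ almost surely by the ergodic theorem.

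The two ranges of summation differ only within the blocks surrounding $0$ and $T$. Let $R_T$ denote any term bounded in absolute value by $K(N_0^K+N_T^K)$ or by its conditional mean given $\cG$. By Lemma~\ref{size}, $R_T$ is bounded in every $L^r$, uniformly in $T$. Lemma~\ref{bridge} gives
\begin{equation}\label{cond}
\E[H_T\phi\mid\cG]=B_T\bar\phi+R_T,\qquad\Var[H_T\phi\mid\cG]=B_Tw_\phi+R_T .
\end{equation}
Taking expectations in the first identity and dividing by $T$ yields
\begin{equation}\label{mean}
\langle\bar\phi\rangle=Q\phi .
\end{equation}

A block without missing values is a cycle, so a function of blocks is also defined on $\cC$. The next lemma plays insertion tolerance against rigidity, an idea familiar from point processes (Holroyd and Soo, 2013). We use the following theorem of Schmidt (1977). If $\vartheta$ is an invertible ergodic probability-preserving map, $f$ is real and measurable, and the sums $\sum_{t=0}^{T-1}f\circ\vartheta^t$, $T\ge1$, are tight, then $f=u\circ\vartheta-u$ almost surely for a real measurable $u$.

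\begin{lemma}\label{rigid}
If $\psi$ is tame and $(B_T\psi)_{T\ge1}$ is tight, then $\psi(c)=0$ for all $c\in\cC$.
\end{lemma}
\begin{proof}
Let $\Psi(s,t)$ be the sum of $\psi$ over the blocks whose initial cut lies in $[s,t)$. By Schmidt's theorem, $\Psi(s,t)=u_t-u_s$ for a stationary ergodic sequence $(u_t)$. By the ergodic theorem, almost every path $(X,O)$ therefore satisfies
\begin{equation}\label{inv}
\lim_{k\to\infty}\frac1{k^2}\sum_{s,t=1}^ke^{iy\Psi(-s,t)}=\big|\E\,e^{iyu_0}\big|^2\qquad\text{for all rational }y.
\end{equation}

For a finite set $I$, let $O^I$ be obtained from $O$ by setting $O_t=1$ for $t\in I$. For any measurable set $F$ of paths, (B2) gives
\[
\Pro\big((X,O)\in F\big)\ge\Pro\big((X,O^{\{t\}})\in F,\ O_t=1\big)\ge\varepsilon\,\Pro\big((X,O^{\{t\}})\in F\big).
\]
By iteration, the law of $(X,O^I)$ is absolutely continuous with respect to that of $(X,O)$. Hence, almost surely, \eqref{inv} holds for all the countably many paths $(X,O^I)$.

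Let $\phi$ be the restriction of $\psi$ to $\cC$, extended additively. Take for $I$ the missing positions of one block $b$, with true string $x$. Passing to $O^I$ replaces $b$ by the cycles of $x$ and leaves all other blocks unchanged. For all large $s$ and $t$, it thus adds $\Delta=\phi(x)-\psi(b)$ to $\Psi(-s,t)$, which multiplies the limit in \eqref{inv} by $e^{iy\Delta}$. But the limit is unchanged, and it is nonzero for small $y$. So $\Delta=0$.

Almost surely this holds for every block, and hence $H_T\phi=B_T\psi+R_T$ is tight. The law of large numbers forces $Q\phi=0$, and then \eqref{wald} forces $Q(\phi^2)=0$. As $q_{\theta_0}$ is positive, $\phi=0$.
\end{proof}

\begin{lemma}\label{clt}
Let $\phi$ be tame with $Q\phi=0$, and put $v_\phi=Q(\phi^2)-\langle w_\phi\rangle$. Then $T^{-1/2}B_T\bar\phi\tod\cN(0,v_\phi)$. Moreover, $v_\phi>0$ unless $\phi=0$ on $\cC$.
\end{lemma}
\begin{proof}
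Put $M_T=T^{-1/2}B_T\bar\phi$. Let $\sqrt T\,M_T'$ be the sum of $\phi(x)-\bar\phi(b)$ over the same blocks, where $x$ is the true string of $b$. Then $T^{-1/2}H_T\phi=M_T+M'_T+o_P(1)$.

Given $\cG$, the terms of $M'_T$ are independent and centered by Lemma~\ref{bridge}. Their total variance $T^{-1}B_Tw_\phi$ tends to $\langle w_\phi\rangle$ almost surely. Put
\[
w^{(k)}(b)=\E_{\theta_0}\big[(\phi-\bar\phi(b))^2\,1\{|\phi-\bar\phi(b)|>k\}\bigm|b\big].
\]
For each $k$, the Lindeberg sum is eventually at most $T^{-1}B_Tw^{(k)}$, which tends to $\langle w^{(k)}\rangle$. By dominated convergence, $\langle w^{(k)}\rangle\to0$ as $k\to\infty$. Thus $\E[e^{iyM'_T}\mid\cG]\to e^{-y^2\langle w_\phi\rangle/2}$ almost surely. Since $M_T$ is $\cG$-measurable, \eqref{wald} yields
\[
e^{-y^2Q(\phi^2)/2}=e^{-y^2\langle w_\phi\rangle/2}\;\E\,e^{iyM_T}+o(1).
\]
So $\E\,e^{iyM_T}\to e^{-y^2v_\phi/2}$, which proves that $v_\phi\ge0$ and gives the CLT.

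By \eqref{wald}, \eqref{cond} and the decomposition of variance,
\[
\E\big[\E[H_T\phi\mid\cG]^2\big]=T\,Q(\phi^2)-\E\big[\Var[H_T\phi\mid\cG]\big]=Tv_\phi+O(1).
\]
If $v_\phi=0$, then $B_T\bar\phi$ is bounded in $L^2$ by \eqref{cond}. Lemma~\ref{rigid} then gives $\phi=\bar\phi=0$ on $\cC$.
\end{proof}

\begin{lemma}\label{ident}
For $\theta\ne\theta_0$, we have $\langle\log L_\theta\rangle<\langle\log L_{\theta_0}\rangle$.
\end{lemma}
\begin{proof}
The functions $\phi=\log(q_\theta/q_{\theta_0})$ and $\psi=\log(L_\theta/L_{\theta_0})$ are tame, and $\E_{\theta_0}[e^\phi\mid b]=e^{\psi(b)}$. Stopping the likelihood-ratio martingale of the cycles at a bounded time gives $\E[e^{H_T\phi}]=1$.

By Lemma~\ref{bridge}, $\E[e^{H_T\phi}\mid\cG]$ factorizes over the blocks. A block with both cuts in $[0,T]$ contributes $e^{\psi(b)}$. Applying Jensen's inequality to the at most two boundary blocks, we get
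\[
\log\E[e^{H_T\phi}\mid\cG]\ge B_T\psi-|R_T|.
\]
Since $\log y\le y$, it follows that $\E[(B_T\psi)^+]\le1+\E|R_T|\le K$.

Suppose that $\langle\psi\rangle\ge0$. Then $\E|B_T\psi|=2\E[(B_T\psi)^+]-T\langle\psi\rangle\le2K$. Lemma~\ref{rigid} gives $q_\theta=q_{\theta_0}$, which contradicts (M3).
\end{proof}

\subsection{Proofs of Theorem~\ref{main} and Corollary~\ref{index}}\label{A:main}

Let $\psi_\theta$ be continuous in $\theta$ and uniformly tame. The sums $\sum_j\psi_\theta(b_j)$ and $B_T\psi_\theta$ differ by at most $K(N_0^K+\dots+N_{p-1}^K+N_T^K)=O_P(1)$. The uniform ergodic theorem, for continuous functions on a compact set with an integrable envelope, therefore gives
\begin{equation}\label{ulln}
\sup_{\theta\in\Theta}\Big|\frac1T\sum_j\psi_\theta(b_j)-\langle\psi_\theta\rangle\Big|\to0\quad\text{in probability},
\end{equation}
and $\langle\psi_\theta\rangle$ is continuous in $\theta$. Also, $\sum_j|b_j|=T+O_P(1)$.

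Write $U=U_{\theta_0}$. By \eqref{ulln}, the limit $W=\langle\Cov_{\theta_0}[U\mid\cdot\,]\rangle$ exists. Together with Lemma~\ref{ident}, \eqref{ulln} also shows that $\hat\theta\to\theta_0$ in probability.

The renewal-reward formula states that
\begin{equation}\label{reward}
\sum_cq_\theta(c)\big(S(c)-|c|\,\bmu(\theta)\big)=0 .
\end{equation}
The score is centered too, so $QU=0$ and $Q(UU^\top)=\Gamma$. Lemma~\ref{clt} and the Cram\'er--Wold device give
\[
M:=T^{-1/2}\sum_j\bar U(b_j)\tod\cN(0,V).
\]
By the last claim of that lemma and (M3), $V_{22}$ is positive definite.

By \eqref{louis}, the score of the sample at $\theta_0$ is $\sqrt T M_2$. Equations \eqref{louis} and \eqref{mean}, with the information identity for $q_\theta$, give
\[
-\langle\partial^2\log L_{\theta_0}\rangle=-Q(\partial^2\log q_{\theta_0})-W_{22}=\Gamma_{22}-W_{22}=V_{22}.
\]
With probability tending to one, $\hat\theta$ is interior and the score vanishes there. A Taylor expansion and \eqref{ulln} yield
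\[
\sqrt T(\hat\theta-\theta_0)=V_{22}^{-1}M_2+o_P(1),
\]
which proves (i).

Since $|x|=|b|$ for $x\sim b$, the last line of \eqref{louis} shows that $\langle\partial\,\E_\theta[S\mid\cdot\,]\rangle=W_{12}$ at $\theta_0$. Expanding \eqref{estim} in the same way gives
\[
\sqrt T(\tilde\bmu-\bmu)=M_1+W_{12}\sqrt T(\hat\theta-\theta_0)+o_P(1)=AM+o_P(1).
\]
This is the CLT in (ii).

Suppose that $v^\top\Sigma v=0$, and put $a=V_{22}^{-1}W_{21}v$. By Lemma~\ref{clt}, $v^\top U_1+a^\top U_2$ vanishes on $\cC$, and hence on all concatenations. Taking conditional covariances with $U_2$ gives
\[
0=W_{21}v+W_{22}a=(V_{22}+W_{22})a=\Gamma_{22}a .
\]
By (M3), $a=0$, so $v^\top U_1=0$ on $\cC$. Evaluating this at the cycles $(0)$ and $(k,0^p)$ shows that $\sum_{i=1}^mv_ik_{(i)}=0$ for $k=1,\dots,m$. This system is triangular, so $v=0$. Thus (ii) holds.

Statement (iii) follows from \eqref{ulln}, the continuity of $\Gamma(\theta)$ and the consistency of $\hat\theta$. \qed

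\medskip
The first claim of Corollary~\ref{index} follows from the delta method, as $D\Sigma D^\top>0$. For the second, differentiating \eqref{reward} shows that the Jacobian of $\bmu(\theta)$ at $\theta_0$ is $\Gamma_{12}$. If $g(\bmu(\theta))$ is constant, then $D\Gamma_{12}=0$, that is, $DV_{12}=-DW_{12}$. Substituting this into
\[
\Sigma=V_{11}+V_{12}V_{22}^{-1}W_{21}+W_{12}V_{22}^{-1}V_{21}+W_{12}V_{22}^{-1}W_{21}
\]
gives \eqref{var}. \qed

\subsection{Proof of Theorem~\ref{imposs}}\label{A:imposs}

We adapt the randomization argument of Robins and Ritov (1997), with the recent past in the role of their high-dimensional covariate.

Put $r=2^{-\delta/4}$. Choose a bit $s_\ell$ for each $\ell\ge0$, and a bit $h(y)$ for each finite word $y$ over $\{1,2\}$. Let $X$ be the stationary concatenation of i.i.d.\ cycles
\[
\big(y,\ 3,\ 4+h(y),\ 0\big),
\]
where $\Pro(|y|=\ell)=(1-r)r^\ell$ and $y$ is uniform given its length. Only an entry that follows a $3$ can be missing. Independently across cycles, it is observed with probability $1/2$ if $h(y)=s_{|y|}$, and with probability $1$ otherwise.

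The process $(X_t,O_t)$ is regenerative, and its cycle length is aperiodic with a geometric tail. So it is ergodic and exponentially $\alpha$-mixing. Condition (B2) holds with $\varepsilon=1/2$. Whether an entry is missing is decided from independent coins and the preceding word and marker $3$, which are always observed. Hence (B1) holds.

Now draw the $s_\ell$ as independent fair bits. Given these, draw the $h(y)$ independently, with $h(y)=s_{|y|}$ having probability $2/3$. The law of the words and their positions does not depend on $(s,h)$. Fix $T$, let $\ell=\lceil3\log_2T\rceil$, and let $\mathcal H$ be generated by all $s_k$ and $h(y)$ with $k\ne\ell$ and $|y|\ne\ell$.

The sample meets at most $T$ cycles. The probability that two of them carry the same word of length $\ell$ is at most $T^22^{-\ell}\le1/T$. Suppose that this does not happen, and condition on $\mathcal H$, on $s_\ell$ and on the words. The recorded entries belonging to the words of length $\ell$ are then independent of each other and of the remaining data. Each equals $4+s_\ell$, $5-s_\ell$ or $*$ with probability $1/3$ apiece, and this law does not depend on $s_\ell$. Consequently, any guess of $s_\ell$ from the data and $\mathcal H$ is wrong with probability at least $(1-1/T)/2$.

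On the other hand, the renewal-reward formula gives
\[
\mu=\mu'+\gamma r^\ell\bar h,\qquad\bar h=2^{-\ell}\sum_{|y|=\ell}h(y),
\]
where $\mu'$ is $\mathcal H$-measurable and $\gamma>0$ depends only on $r$. By Chebyshev's inequality, $|\bar h-(1+s_\ell)/3|\le1/12$ with probability $1-o(1)$. For large $T$ we have $T^{-\delta}<\gamma r^\ell/12$, because $r^\ell\ge rT^{-3\delta/4}$.

Guess that $s_\ell=1$ exactly if $\check\mu_T>\mu'+\gamma r^\ell/2$. This guess is right whenever the bound on $\bar h$ holds and $|\check\mu_T-\mu|\le T^{-\delta}$. Hence the average of $\Pro_{s,h}(|\check\mu_T-\mu|>T^{-\delta})$ over $(s,h)$ is at least $1/2-o(1)$. By the reverse Fatou lemma, the average of the upper limit of these probabilities is at least $1/2$. So some fixed $(s,h)$ has the asserted property. \qed

\end{document}
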